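# The Optimal Risk of Heterogeneous Transfer with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory gives the exact risk of particular transfer estimators, such as hard and soft parameter sharing. We ask how well any learner can do, and whether estimators of this algebraic kind reach that level. We study any fixed number of Gaussian linear regression tasks in the proportional limit. Their covariance matrices are unknown and need not commute, and the model vectors are random effects whose covariance may depend on these matrices. We first show that, under every distribution of the covariance matrices and for almost all sample sizes, the optimal risk is attained by soft parameter sharing with a penalty learned from covariates alone. We then find the exact optimal risk among estimators built polynomially from the sample covariance matrices, and attain it with one tuning-free estimator. When the precision matrices follow a smooth log-concave random-effects model, with shifts of any strength, no learner does better. Finally, we show that some such condition is necessary, already for two tasks. There are limiting mixed moments for which every polynomial estimator has excess risk at least $1/3$, while another learner has arbitrarily small excess risk on all covariance pairs with those moments.

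## 1 Introduction

Given samples from several related regression tasks, how small can the error on one of them be made, and by which estimator?

Yang, Zhang, Wu, Ré and Su (2025) used random matrix theory to determine when hard parameter sharing (HPS), which pools the samples, beats learning the target task alone. Their analysis has since been extended to soft parameter sharing (SPS), interpolation and multiple sources. These estimators all apply sums, products and inverses of sample covariance matrices to linear statistics of the labels. When one of them transfers negatively, its risk formula does not tell us whether the source or the estimator is at fault. For that we need the optimal risk.

If the model vectors are isotropic Gaussian random effects, the optimum is easy to identify, because the posterior mean is an SPS estimator whatever the covariances are. The problem changes once the signal or the model shift is related to the covariances. This happens when the signal favors directions of high variance, or when the shift is isotropic in the prediction norm. The learner must then infer the geometry of the tasks, and in the proportional limit it generally cannot do so consistently. Moreover, the sample covariance matrices have no common eigenbasis in which to solve the problem. This paper studies optimal transfer in that setting.

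### 1.1 Problem Setup

There are $t$ tasks, and task $t$ is the target. Task $j$ provides
$$Y_j=X_j\beta_j+\varepsilon_j,$$
where $X_j\in\mathbb R^{n_j\times p}$ has independent $N(0,\Sigma_j)$ rows and $\varepsilon_j\sim N(0,\sigma^2I)$. Write $\Sigma=(\Sigma_1,\dots,\Sigma_t)$. The stacked model vector follows the random-effects model
$$\beta=(\beta_1,\dots,\beta_t)\sim N\big(0,\ \Omega(\Sigma)/p\big),\tag{1}$$
where $\Omega$ is a $t\times t$ array of $p\times p$ blocks. Given $\Sigma$, the designs, the noises and $\beta$ are independent.

For example, suppose that $\beta_j=\beta_0+\gamma_j$ with independent components. Isotropic components give the Gaussian version of the random-effects model in Yang et al. (2025). The choice $\mathrm{Cov}(\gamma_j)\propto\Sigma_j^{-1}$ makes each shift isotropic in the prediction norm of its task. The choice $\mathrm{Cov}(\beta_0)\propto\sum_j\Sigma_j$ aligns the shared signal with directions of high variance.

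A *learner* $f$ is any measurable function of the training data and a test covariate $x$. Its excess risk is
$$L(f)=\mathbb E(y-f)^2-\sigma^2,$$
where $(x,y)$ is a fresh target sample and the expectation includes $\beta$.

Put $S_j=X_j^\top X_j/p$ and $u_j=X_j^\top Y_j/p$. A *filter* is a learner $x^\top\hat\beta$ with
$$\hat\beta=\sum_{j=1}^t q_j(S_1,\dots,S_t)\,u_j,\tag{2}$$
where the $q_j$ are noncommutative polynomials that do not depend on $p$. Weighted HPS, SPS, ridge regression and model averaging are limits of filters whenever the inverses that define them stay bounded. Pretraining and fine-tuning a linear model by finitely many gradient steps from zero is also a filter.

### 1.2 Summary of Results

- **First, labels need only be used linearly** (Theorem 2). Let $\Sigma$ have an arbitrary distribution on well-conditioned tuples. For almost all sample sizes, the Bayes risk is asymptotically attained by SPS with a penalty computed from the covariates.

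- **Second, we compute the optimal risk** (Theorems 3 and 6). The best limiting risk of a filter is
$$L^\star=\frac{\sigma^2d}{\rho_t-d},$$
where $\rho_t=\lim n_t/p$ and $d$ is an effective dimension determined by the mixed moments of $\Sigma$. A polynomial-time estimator attains $L^\star$ without knowing $\Sigma$, $\Omega$ or $\sigma^2$. For the moments generated by smooth log-concave models of covariate shift, $L^\star$ is the exact minimax risk over all learners. The formula gives a necessary and sufficient condition for a source to help (Corollary 4).

- **Third, filters can be arbitrarily far from optimal** (Theorem 7). This occurs with two well-conditioned tasks, and the lower bound holds for polynomials of every degree.

### 1.3 Related Work

After Yang et al. (2025), exact risks were obtained for pooled interpolators by Song et al. (2024) and for multi-task ridge regression by Ilbert et al. (2024). The closest multi-task result is that of Kovačević et al. (2026). They derive a deterministic equivalent for weighted SPS with several sources and prove its Bayes optimality under isotropic Gaussian random effects. That is the case of (1) in which $\Omega$ does not depend on $\Sigma$. Lei, Hu and Lee (2021) and Li, Cai and Li (2022) study minimax transfer up to constant factors.

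For a single task, Dobriban and Wager (2018) computed the risk of optimally tuned ridge regression. Lecoiu, Mukherjee and Sur (2026), Stark, Köstenberger and Dörnemann (2026), and Lu, Goodhill and Hu (2026) study optimality among spectral filters of one sample covariance matrix. The last of these fits the filter over a Krylov space by cross-validation. Our adaptive estimator is a multi-matrix version of that idea and of stacking (Breiman, 1996). The projection in our formula extends the oracle shrinkage of Ledoit and Péché (2011). The new issue here is the comparison with all learners when several unknown matrices are involved.

Several proof ideas come from elsewhere. Lemma 8 uses the representation of a score through a Stein kernel (Nourdin, Peccati and Swan, 2014). Lemma 9 controls selection bias by information, as in Russo and Zou (2016). Lemma 10 adapts the treatment of convex matrix models by Guionnet and Shlyakhtenko (2009) and Jekel (2022). Lemma 11 is a free-probability analogue of the cumulant bound of Schramm and Wein (2022).

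### 1.4 Organization

Section 2 states the assumptions. Section 3 treats arbitrary distributions of covariate shifts, Section 4 gives the optimal risk, and Section 5 shows the limits of filters. Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Data Model and Assumptions

A *word* is a finite product of matrix arguments, and a *polynomial* is a real linear combination of words. A *continuous function* of matrices is a map, defined in every dimension, that polynomials approximate in operator norm, uniformly in $p$ and on norm-bounded subsets of its domain. For block matrices, these terms apply to each block. Continuous functions are closed under sums, products, composition and continuous functional calculus.

Let $\mathcal B_\tau$ be the set of $t$-tuples of symmetric matrices with spectra in $[\tau,\tau^{-1}]$. We assume the following throughout.

**Assumption 1.** The parameters $t$, $\sigma^2>0$ and $\tau\in(0,1/2)$ are fixed.

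1. The sample sizes satisfy $n_j/p\to\rho_j\in(0,\infty)$.
2. The covariances satisfy $\Sigma\in\mathcal B_\tau$.
3. The map $\Omega$ is a positive semidefinite continuous function on $\mathcal B_\tau$.

Any task, including the target, may have fewer samples than features.

### 2.2 Limiting Moments

A sequence of covariance tuples has *profile* $\mu$ if $p^{-1}\operatorname{tr}w(\Sigma)\to\mu(w)$ for every word $w$. For one matrix, the profile is its limiting spectral distribution.

By asymptotic freeness, the mixed moments of $(\Sigma,S)$ then converge as well. We realize the limit in a von Neumann algebra with trace $\varphi$ and keep the same symbols. In this algebra,
$$S_j=\Sigma_j^{1/2}P_j\Sigma_j^{1/2},$$
where the $P_j$ are free Poisson elements of rates $\rho_j$, free from each other and from $\Sigma$.

We write $E[\,\cdot\mid S]$ for the trace-preserving conditional expectation onto the von Neumann algebra generated by $S_1,\dots,S_t$. It is the $L^2(\varphi)$ limit of least-squares projections onto polynomials of increasing degree.

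## 3 Arbitrary Covariate Shifts

Let $\Sigma$ be drawn from a distribution $\pi$ on $\mathcal B_\tau$, and let $L_\pi$ be the excess risk averaged over $\pi$. Define
$$\Omega^\pi=\mathbb E\big[\Omega(\Sigma)\mid X_1,\dots,X_t,x\big].$$
Let $f_\pi=x^\top\hat b_t$, where $\hat b$ minimizes the SPS objective
$$\sum_{j=1}^t\|X_jb_j-Y_j\|^2+p\sigma^2\,b^\top(\Omega^\pi)^+b\tag{3}$$
over the range of $\Omega^\pi$. The penalty does not involve the labels.

**Theorem 2 (Optimality of soft sharing with a learned penalty).** *Let $G_p(\pi,i)=L_\pi(f_\pi)-\inf_fL_\pi(f)$, evaluated at sample sizes $(n_1+i,\dots,n_t+i)$, with the infimum taken over all learners. Then*
$$\lim_{p\to\infty}\ \sup_\pi\ \frac1p\sum_{i=0}^{p-1}G_p(\pi,i)=0.$$

No symmetry or regularity is required of $\pi$. Given the covariates, the labels are a mixture of Gaussians, and prediction in such a mixture is usually nonlinear. However, the labels carry only $O(p)$ nats about $\Sigma$. We show that, for estimating $\Omega$, they are worth no more than $\delta p$ additional unlabeled samples, for any $\delta>0$. An integration by parts turns this into asymptotic linearity.

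Thus optimal transfer reduces to the unsupervised problem of estimating $\Omega$. The next two sections ask whether polynomials in $S_1,\dots,S_t$ can solve that problem.

## 4 The Optimal Risk

### 4.1 Precise Estimates

Fix a profile $\mu$. In the limiting algebra, define
$$\bar\Omega_{ij}=E[\Omega_{ij}\mid S],\qquad \mathbf S=\operatorname{diag}(S_1,\dots,S_t),\qquad \mathcal K=\sigma^2+\mathbf S^{1/2}\bar\Omega\,\mathbf S^{1/2},$$
and
$$d=1-\sigma^2\varphi\big((\mathcal K^{-1})_{tt}\big),\qquad L^\star=\frac{\sigma^2d}{\rho_t-d}.\tag{4}$$
This is the least-squares risk $\sigma^2p/(n_t-p)$ with $p$ replaced by $dp$.

The *stacked estimator* sets aside $\lceil\sqrt p\rceil$ target samples. From the remaining data it forms the features $x^\top w(S)u_j$, for all $j$ and all words $w$ of length at most $D_p$. Here $D_p\to\infty$ slowly enough that there are at most $p^{1/4}$ features. It then fits these features by least squares on the reserved samples.

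**Theorem 3 (The best filter).** *Along every sequence with profile $\mu$, the risk of each filter converges, and the infimum of these limits is $L^\star$. The stacked estimator satisfies $\limsup_pL\le L^\star$.*

**Corollary 4 (When the sources help).** *Let $L^\star_{\rm single}$ be the value of (4) for the target task alone. Then $L^\star\le L^\star_{\rm single}$. Equality holds if and only if both of the following hold:*

1. *$\mathcal K_{tj}=0$ for every $j\ne t$;*
2. *$\mathcal K_{tt}$ is a function of $S_t$.*

A source can therefore help in two ways. Its labels may be correlated with the target's labels, or its covariates may reveal where the target's signal lies.

### 4.2 A Matching Lower Bound

We now give the covariate shifts a random-effects model of their own. Let $\Xi=(\Xi_1,\dots,\Xi_m)$ be symmetric $p\times p$ matrices, and let $\Theta_j=\sum_ic_{ji}\Xi_i$ with fixed coefficients. Let $\pi_p$ have density proportional to
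$$\exp\big(-p\,U_p(\Xi)\big)\,\mathbf 1\{\Theta\in\mathcal B_\tau\},$$
and set $\Sigma_j=\Theta_j^{-1}$. Gradients, Lipschitz constants and convexity refer to the Frobenius norm.

**Definition 5.** A profile $\mu$ is *convex* if there is such a model satisfying the following conditions, with constants independent of $p$.

1. The gradient $\nabla U_p$ is Lipschitz and is a continuous function in the sense of Section 2.1.
2. The function $U_p+\frac{\tau^2}{4}\sum_j\rho_j\|\Theta_j\|_F^2$ is strongly convex.
3. We have $\pi_p(\Theta\in\mathcal B_{2\tau})\to1$, and the mixed moments of $\Sigma$ converge to $\mu$ in probability.

If $U_p$ is strongly convex, condition 2 holds at all sample sizes. If $\Theta=\Xi$, it holds for every potential with Lipschitz gradient once the ratios $\rho_j$ exceed a constant.

**Theorem 6 (Exact minimax risk).** *Let $\mu$ be convex. Then $\inf_fL_{\pi_p}(f)\to L^\star$. Moreover, for every sequence of learners there is a sequence of covariance tuples with profile $\mu$ along which*
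$$\liminf_pL\ge L^\star.$$

These learners may know $\mu$, $\pi_p$, $\sigma^2$ and the function $\Omega$, and they may use unlimited computation. The stacked estimator matches them without this knowledge.

**Remark.** Theorem 3 and the last assertion of Theorem 6 also hold for deterministic model vectors. The class of instances is then defined by the profile together with the conditions $\beta_i^\top w(\Sigma)\beta_j\to\varphi(w\,\Omega_{ji})$. See Appendix C.3.

### 4.3 Illustrative Examples

*Shared and task-specific precision.* Let
$$\Sigma_j^{-1}=I+aW_0+bW_j,$$
where $W_0,\dots,W_t$ are independent GOE matrices with limiting spectrum $[-2,2]$. Suppose $a,b>0$ and $a^2+b^2<1/4$. The potential is quadratic, so the profile is convex for small enough $\tau$, at all sample sizes. This covers the whole parameter range in which the limiting precision matrices are positive and invertible. The covariances are dependent, do not commute, and can have arbitrarily large condition numbers.

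*A closed form.* Let $\Omega=\Gamma_0\otimes I+\operatorname{diag}(\Sigma_1,\dots,\Sigma_t)$, with $\Gamma_0\succeq0$ a $t\times t$ matrix. Take Wishart precision matrices with potential $\frac\kappa2\operatorname{tr}(\Theta-\log\Theta)$, extending the scalar potential quadratically outside $[\tau,\tau^{-1}]$. For independent covariances and for one common covariance, respectively, conjugacy gives
$$E[\Sigma_j\mid S]=\frac{\kappa+S_j}{\kappa+\rho_j},\qquad E[\Sigma_j\mid S]=\frac{\kappa+\sum_iS_i}{\kappa+\sum_i\rho_i}.$$
In the second case, $\mathcal K_{tt}$ contains the sampling noise of the sources, so it is not a function of $S_t$. The optimal transfer is then strictly positive even when $\Gamma_0=0$, that is, when the model vectors are independent given $\Sigma$.

## 5 Limits of Filters

The profile determines the limiting risk of every filter. One might expect the best filter to be minimax for every profile. This is false.

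**Theorem 7 (Separation for two tasks).** *For every $\delta>0$ there is a two-task model satisfying Assumption 1 with $\tau=1/5$, and a profile $\mu$ realized along an arithmetic progression of dimensions, with the following properties.*

1. *Every filter has limiting excess risk at least $1/3$.*
2. *One sequence of learners has $\limsup_pL\le\delta$ along every sequence with profile $\mu$ in these dimensions.*

In the construction, the source covariance has many diagonal blocks, each weakly perturbed by an orthogonal involution. The target covariance shows how to identify these blocks with one another. All the involutions are words in a few generators, and the profile forces these relations to hold.

With about $T$ blocks, each of signal strength $a$, a search over the generators succeeds when $a^2T\gg\log T$. A polynomial benefits from the relations only through walks on a Cayley graph of spectral radius $O(\sqrt T)$. It therefore learns almost nothing when $a^2\sqrt T\ll1$. We take $a=T^{-1/3}$, which satisfies both conditions.

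The successful learner is linear in the labels, in agreement with Theorem 2. Its advantage comes entirely from its use of the covariates.

## 6 Conclusion

We have shown that optimal transfer reduces, for almost all sample sizes, to estimating an SPS penalty from covariates. Polynomials in the sample covariance matrices solve this problem for convex profiles, where the optimal risk is (4). For other profiles they can lose an arbitrarily large factor.

Our results assume Gaussian data, and Theorems 2 and 7 concern the random-effects model (1). We have not characterized all profiles for which filters are minimax. The learner in Theorem 7 takes exponential time, and we do not know whether an efficient learner can match it.

## Appendix A. Basic Tools

### A.1 Notations

We write $\|A\|$ for the operator norm and set
$$\langle A,B\rangle=p^{-1}\operatorname{tr}A^\top B,\qquad \|A\|_2^2=\langle A,A\rangle,\qquad \|A\|_4^2=\|A^\top A\|_2.$$
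In limiting algebras, $\varphi$ replaces the normalized trace.

Append the test sample to the target data, and mark the enlarged quantities with tildes. Let $N=1+\sum_jn_j$ and $\mathbf X=\operatorname{diag}(\tilde X_1,\dots,\tilde X_t)$. From now on, $y\in\mathbb R^N$ is the vector of all labels, and $y_N$ is the test label. Let $D$ be the $(n_t+1)\times N$ matrix that selects the target coordinates. For $A\succeq0$, put
$$K_A=\sigma^2I+\mathbf XA\mathbf X^\top/p.$$
Given $(\Sigma,\mathbf X)$, we have $y\sim N(0,K_\Omega)$.

For a large constant $C_0$, the event $\mathcal E=\{\|\mathbf X\|^2\le C_0p\}$ fails with exponentially small probability. It is invariant under permutations of the target rows. Its complement contributes $o(1)$ to the expectation of any quantity with bounded second moment.

### A.2 Standard Facts

**(F1)** Two independent matrix families with bounded norms and convergent mixed moments are asymptotically free if one is invariant in law under simultaneous orthogonal conjugation (Collins and Śniady, 2006).

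**(F2)** Let $\nu\propto e^{-V}$ on a convex set, with $V$ being $\alpha$-strongly convex. Then $\operatorname{Var}_\nu F\le\alpha^{-1}\mathbb E_\nu|\nabla F|^2$. For $1$-Lipschitz $F$ and any $\nu'$,
$$|\mathbb E_{\nu'}F-\mathbb E_\nu F|^2\le2\,\mathrm{KL}(\nu'\|\nu)/\alpha.$$
See Bakry, Gentil and Ledoux (2014).

**(F3)** Suppose in addition that $\nu$ is supported on all of $\mathbb R^r$ and that $\nabla V$ is $\Lambda$-Lipschitz. Consider the iteration $z\mapsto z-\gamma\nabla V(z)+\sqrt{2\gamma}\,g$, with fresh standard Gaussian vectors $g$ and $\gamma\le1/\Lambda$. After $k$ steps from zero, its law $\nu_k$ satisfies
$$W_2(\nu_k,\nu)\le(1-\alpha\gamma)^k\Big(\frac{|\nabla V(0)|}{\alpha}+\sqrt{\frac r\alpha}\Big)+\frac{2\Lambda}{\alpha}\sqrt{\gamma r}.$$
See Theorem 1 of Dalalyan and Karagulyan (2019). The expression in parentheses is the standard bound on $W_2(\delta_0,\nu)$.

**(F4)** Suppose a response and $r$ linearly independent features are jointly centered Gaussian. Least squares on $h>r+1$ samples has expected test error $1+r/(h-r-1)$ times that of the best linear predictor. This follows from the mean of the inverse Wishart distribution.

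## Appendix B. Proof of Theorem 2

Split off half of the noise by writing $y=\xi+\varepsilon'$, where $\varepsilon'\sim N(0,\sigma^2I/2)$ is independent of $(\Sigma,\mathbf X,\xi)$. On $\mathcal E$, the conditional covariance of $\xi$ has eigenvalues between two positive constants. Hence
$$\mathrm{KL}\big(\operatorname{law}(\xi\mid\Sigma,\mathbf X)\,\big\|\,N(0,I_N)\big)\le Cp.\tag{5}$$
By convexity, the same bound holds for any mixture over $\Sigma$.

Let $M=M(\mathbf X,\xi)$ equal $\mathbb E[\Omega\mid\mathbf X,\xi]$ on $\mathcal E$, and $\Omega^\pi$ otherwise. Define
$$\Delta=\mathbb E\|M-\Omega^\pi\|_2^2.$$
The next two lemmas hold uniformly in $\pi$ and in the sample sizes of Theorem 2.

**Lemma 8.** $L_\pi(f_\pi)-\inf_fL_\pi(f)\le C\Delta+o(1)$.

*Proof.* Write $K=K_{\Omega^\pi}=\operatorname{Cov}(y\mid\mathbf X)$. The predictor defined by (3) is the best linear predictor of $y_N$ from the other labels $y_{-N}$ under this covariance. Its residual is
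$$e=\psi\,(K^{-1}y)_N,\qquad\text{where}\quad \psi=1/(K^{-1})_{NN}=\mathbb E[e^2\mid\mathbf X]\le K_{NN}.\tag{6}$$
The gap in the lemma equals $\mathbb E\big(\mathbb E[e\mid\mathbf X,y_{-N}]\big)^2$.

Condition on $\mathbf X\in\mathcal E$. For a smooth compactly supported function $g$,
$$\mathbb E[y\,g(y)]=\mathbb E[K_\Omega\nabla g(y)]=\mathbb E[K_M\nabla g(y)]=\frac2{\sigma^2}\mathbb E[K_M\varepsilon'g(y)].$$
The first equality is Gaussian integration by parts given $\Sigma$. The second conditions on $(\xi,\varepsilon')$. The third integrates by parts in $\varepsilon'$. It follows that $y=2\sigma^{-2}\mathbb E[K_M\varepsilon'\mid\mathbf X,y]$. Therefore $K^{-1}y=s+r$, where
$$s=\frac2{\sigma^2}\mathbb E[\varepsilon'\mid\mathbf X,y],\qquad r=\frac2{\sigma^2}K^{-1}\mathbb E[(K_M-K)\varepsilon'\mid\mathbf X,y].$$

Since $\varepsilon'_N$ is independent of $(\mathbf X,y_{-N})$, we have $\mathbb E[s_N\mid\mathbf X,y_{-N}]=0$. The gap is thus at most $C\,\mathbb E[\mathbf 1_{\mathcal E}r_N^2]+o(1)$. Exchangeability of the target rows and Jensen's inequality give
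$$\mathbb E[\mathbf 1_{\mathcal E}r_N^2]\le\frac{\mathbb E[\mathbf 1_{\mathcal E}\|r\|^2]}{n_t+1}\le\frac Cp\,\mathbb E\big[\mathbf 1_{\mathcal E}\|K_M-K\|_F^2\big]\le C\Delta.\qquad\blacksquare$$

Let $v_i=\mathbb E\|\Omega-\Omega^\pi\|_2^2$ at sample sizes $(n_j+i)_j$, and let $\Delta_i$ be the corresponding value of $\Delta$.

**Lemma 9.** *For fixed $\delta>0$ and $h=\lceil\delta p\rceil$, we have $\Delta_i\le v_i-v_{i+h}+o(1)$.*

*Proof.* Let $X'$ consist of $h$ fresh covariates from each task. Fix $\eta>0$, and approximate $\Omega$ within $\eta$ by a polynomial of some degree $k$. Split each task's fresh sample into $k$ groups. Form the sample covariance of each group after truncating the singular values of its data matrix at $C\sqrt p$. In each monomial, replace the $l$-th factor by its estimate from the $l$-th group. Call the result $\hat\Omega$.

The groups are independent, and truncation occurs with exponentially small probability. Hence $\|\mathbb E[\hat\Omega\mid\Sigma]-\Omega\|\le\eta+o(1)$. For any fixed $A$ with $\|A\|\le C$, the statistic $\langle\hat\Omega,A\rangle$ is a $(C'/p)$-Lipschitz function of the underlying standard Gaussian entries. Here $C'$ may depend on $\delta$ and $\eta$. Writing $Z=\hat\Omega-\mathbb E[\hat\Omega\mid\Sigma]$, Gaussian concentration gives
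$$\log\mathbb E\big[e^{\lambda\langle Z,A\rangle}\mid\Sigma\big]\le C'\lambda^2/p^2.\tag{7}$$

Draw $\xi'$ from the conditional law of $\xi$ given $(\mathbf X,X')$, independently of everything else given these data. Put $M'=M(\mathbf X,\xi')$. Then $M'$ is a randomized estimator that uses only covariates, and $(\hat\Omega,M')$ has the same law as $(\hat\Omega,M)$. Since $\mathbb E\|\Omega-M\|_2^2=v_i-\Delta_i$, we obtain
$$v_{i+h}\le\mathbb E\|\Omega-M'\|_2^2=v_i-\Delta_i+2\,\mathbb E\langle\hat\Omega-\Omega,\ M'-M\rangle.$$

The bias of $\hat\Omega$ contributes at most $C\eta+o(1)$ to the last term. Conditional independence gives $\mathbb E\langle Z,M\rangle=0$, and the same holds for $M'$ on $\mathcal E^c$.

Now fix $\Sigma$ and $\mathbf X\in\mathcal E$. By (5), the law of $(X',\xi')$ has divergence at most $Cp$ from $\operatorname{law}(X')\otimes N(0,I_N)$. The entropy inequality and (7) imply
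$$\mathbb E\langle Z,M'\rangle\le\frac{Cp+C'\lambda^2/p^2}{\lambda}.$$
The choice $\lambda=p^{3/2}$ makes this $O(p^{-1/2})$. Let $p\to\infty$ and then $\eta\to0$. $\blacksquare$

The $v_i$ are bounded, so summing Lemma 9 gives $p^{-1}\sum_{i<p}\Delta_i\le C\delta+o(1)$. Since $\delta$ is arbitrary, Lemma 8 proves Theorem 2.

## Appendix C. Proofs for the Optimal Risk

For $A\succeq0$, let
$$J(A)=\frac{\mathbb E\operatorname{tr}(DK_A^{-1}D^\top)}{n_t+1}.$$
The resolvent identity gives
$$|J(A)-J(A')|\le C\big(\mathbb E\|A-A'\|_2^2\big)^{1/2}+o(1).\tag{8}$$

For $\delta>0$, choose a continuous function $A_\delta$ of $S$ with $0\preceq A_\delta\preceq C$ and $\|A_\delta-\bar\Omega\|_2\le\delta$ in the limiting algebra. To obtain it, take a symmetric polynomial approximation and clip its spectrum to $[0,C]$. Real coefficients suffice because all mixed moments are real.

The polar decompositions of the $\tilde X_j$ give
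$$n_t+1-\sigma^2\operatorname{tr}(DK_A^{-1}D^\top)=p-\sigma^2\operatorname{tr}\big[(\sigma^2+\tilde{\mathbf S}^{1/2}A\tilde{\mathbf S}^{1/2})^{-1}\big]_{tt}.$$
Consequently,
$$\lim_pJ\big(A_\delta(\tilde S)\big)=J^\star+O(\delta),\qquad J^\star:=\frac{1-d/\rho_t}{\sigma^2}.\tag{9}$$
Since $K_{A_\delta}$ is bounded on $\mathcal E$, uniformly in $\delta$, we have $J^\star>0$. By (4), $1/J^\star=\sigma^2+L^\star$.

### C.1 Proof of Theorem 3

Consider the $(n_t+1)\times N$ matrices
$$\Phi=aD+p^{-1}\tilde X_t\big[q_1(\tilde S)\tilde X_1^\top,\ \dots,\ q_t(\tilde S)\tilde X_t^\top\big],\tag{10}$$
where $a$ is a scalar and the $q_j$ are polynomials. The last coordinate of $\Phi y$ is
$$R_\Phi=ay_N+\sum_jx^\top q_j(\tilde S)\tilde u_j.$$

Substitute $\tilde S_t=S_t+xx^\top/p$ and $\tilde u_t=u_t+xy_N/p$. For a word $w$, the row vector $x^\top w(\tilde S)$ equals $x^\top w(S)$ plus a combination of vectors $x^\top w'(S)$ with shorter words $w'$. The coefficients are polynomials in quadratic forms $x^\top v(S)x/p$. Each such form converges in every $L^r$ to $\varphi(\Sigma_tv(S))$, and all the other factors have bounded moments. Thus
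$$R_\Phi=a_\Phi y_N-x^\top\hat\beta_\Phi+o_{L^2}(1)$$
for a constant $a_\Phi$ and a filter $\hat\beta_\Phi$.

The map from $(q_j)$ to the coefficients of this filter is triangular in word length, with unit diagonal. Hence every filter occurs, and we can then choose $a$ so that $a_\Phi=1$. By exchangeability,
$$a_\Phi=\lim_p\frac{\mathbb E\operatorname{tr}(\Phi D^\top)}{n_t+1},\qquad \mathbb ER_\Phi^2=\frac{\mathbb E\operatorname{tr}(\Phi K_\Omega\Phi^\top)}{n_t+1}.\tag{11}$$
Both quantities converge, and our task is to minimize the second subject to $a_\Phi=1$.

The matrix $\Omega$ enters (11) only through its inner product with $H=\mathbf X^\top\Phi^\top\Phi\mathbf X/p$, which is a polynomial in $\tilde S$. In the limit we may therefore replace $\Omega$ by $\bar\Omega$. Replacing it further by $A_\delta$ costs $O(\delta\|H\|_2)$.

For $K=K_{A_\delta}$, the Cauchy–Schwarz inequality gives
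$$\big(\mathbb E\operatorname{tr}\Phi D^\top\big)^2\le\mathbb E\operatorname{tr}(\Phi K\Phi^\top)\cdot\mathbb E\operatorname{tr}(DK^{-1}D^\top).$$
Let $p\to\infty$ and then $\delta\to0$, with $\Phi$ fixed. By (9), every filter has limiting test error at least $1/J^\star$.

Conversely, for $A=A_\delta$,
$$\sigma^2K_A^{-1}=I-p^{-1}\mathbf XA^{1/2}\big(\sigma^2+A^{1/2}\tilde{\mathbf S}A^{1/2}\big)^{-1}A^{1/2}\mathbf X^\top.$$
So some $\Phi$ of the form (10) is within $\delta$ of $DK_A^{-1}$ in operator norm on $\mathcal E$. For this choice, $\|H\|$ is bounded on $\mathcal E$ independently of $\delta$, and both limits in (11) equal $J^\star+O(\delta)$. Dividing $\Phi$ by $a_\Phi$ gives a filter with test error $1/J^\star+O(\delta)$.

Finally, each fixed filter eventually belongs to the span of the stacked features. By (F4), fitting the stack multiplies the best test error in that span by $1+O(p^{-1/4})$. Reserving $\lceil\sqrt p\rceil$ samples does not change $\rho_t$. $\blacksquare$

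### C.2 Proof of Corollary 4

The Schur complement formula gives $(\mathcal K^{-1})_{tt}\succeq\mathcal K_{tt}^{-1}$, with equality exactly under condition 1.

For the target alone, $\mathcal K$ is replaced by $\mathcal K_0=E[\mathcal K_{tt}\mid S_t]$. Put $Z=\mathcal K_{tt}-\mathcal K_0$. Since $\varphi(\mathcal K_0^{-2}Z)=0$,
$$\varphi(\mathcal K_{tt}^{-1})-\varphi(\mathcal K_0^{-1})=\varphi\big(\mathcal K_0^{-1}Z\mathcal K_{tt}^{-1}Z\mathcal K_0^{-1}\big)\ge0,$$
with equality exactly when $Z=0$. The claim follows because $L^\star$ is strictly increasing in $d$. $\blacksquare$

### C.3 Proof of Theorem 6

Let $\ell=\log$ on $[\tau,\tau^{-1}]$, extended to a $C^2$ function with constant second derivative on each side. Then $-\tau^{-2}\le\ell''\le-\tau^2$. Define
$$V(\Xi)=U_p(\Xi)+\frac12\sum_j\Big[\operatorname{tr}(\tilde S_j\Theta_j)-\frac{\tilde n_j}{p}\operatorname{tr}\ell(\Theta_j)\Big].$$
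By Definition 5, $V$ is strongly convex with Lipschitz gradient, uniformly for large $p$. The posterior of $\Xi$ given $\mathbf X$ is the measure $\nu\propto e^{-pV}$ conditioned on the convex set $\{\Theta\in\mathcal B_\tau\}$.

For $\eta>0$, choose a polynomial $P$ within $\eta$ of $\Omega$ on $\mathcal B_\tau$. Let $F(\Xi)$ be obtained by clipping the spectra of the $\Theta_j$ to $[\tau,\tau^{-1}]$, inverting, and applying $P$. This is a bounded, Lipschitz, continuous function of $\Xi$.

**Lemma 10.** *For every $\delta>0$ there is a polynomial $Q$ such that $\limsup_p\mathbb E\|\Omega^\pi-Q(\tilde S)\|_2^2\le\delta^2$.*

*Proof.* We first remove the spectral constraint. Write $\mathcal I=\{\Theta\in\mathcal B_{2\tau}\}$ and $\mathcal O=\{\Theta\in\mathcal B_\tau\}$. Take a $C$-Lipschitz function $\chi$ that equals one on $\mathcal I$ and zero outside $\mathcal O$. By (F2),
$$\nu(\mathcal I)\,\nu(\mathcal O^c)\le\operatorname{Var}_\nu\chi\le Cp^{-1}\nu(\mathcal O).$$
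The ratio $\nu(\mathcal I)/\nu(\mathcal O)$ is the posterior probability of $\mathcal I$, which tends to one in probability. Hence $\nu(\mathcal O^c)\to0$ in probability, and
$$\|\Omega^\pi-\mathbb E_\nu F\|_2\le C\eta+o_{\mathbb P}(1).$$

Next, start from zero and iterate
$$\Xi^{(k+1)}=\Xi^{(k)}-h\nabla V(\Xi^{(k)})+\sqrt{2h/p}\,G_k,$$
where the $G_k$ are independent standard Gaussian tuples of symmetric matrices. Apply (F3) to $pV$, with $\gamma=h/p$ and dimension $O(p^2)$. On $\mathcal E$, this gives
$$W_2\big(\operatorname{law}(\Xi^{(k)}),\nu\big)\le C\sqrt p\,\big((1-ch)^k+\sqrt h\big).$$
We can therefore choose $h$ and $k$, independently of $p$, so that
$$\|\mathbb E_\nu F-\mathbb E_GF(\Xi^{(k)})\|_2\le\eta.$$

Replacing $\tilde n_j/p$ by $\rho_j$ costs $o(1)$. After this replacement, $F(\Xi^{(k)})$ is a fixed continuous function of $\tilde S$ and the matrices $G_i/\sqrt p$. These arguments have bounded norms outside an event of exponentially small probability, so we may approximate the function within $\eta$ by a polynomial.

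By Wick's formula, the expectation of this polynomial over $G$ is a finite combination of words in $\tilde S$. Its coefficients are polynomials in $1/p$ and in normalized traces of words in $\tilde S$. Those traces converge to constants in every $L^r$. Replace the coefficients by their limits, and take $\eta$ small. $\blacksquare$

We now prove the theorem. Apply (F2) to the posterior given $\mathbf X$ and to linear functionals of $F$. This gives
$$\big\|\mathbb E[F\mid\mathbf X,\xi]-\mathbb E[F\mid\mathbf X]\big\|_F^2\le\frac{C_\eta}{p}\,\mathrm{KL}\big(\operatorname{law}(\Xi\mid\mathbf X,\xi)\,\big\|\,\operatorname{law}(\Xi\mid\mathbf X)\big).$$
The average of this divergence over $\xi$ is a mutual information, which (5) bounds by $Cp$ on $\mathcal E$. Thus $\Delta\le C\eta^2+C_\eta/p$, and so $\Delta\to0$. Lemma 8, equation (6), Jensen's inequality and exchangeability now give
$$\sigma^2+\inf_fL_{\pi_p}(f)\ge\mathbb E\psi-o(1)\ge1/J(\Omega^\pi)-o(1).$$

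Let $Q$ be as in Lemma 10. For every polynomial $R$,
$$\big|\langle\bar\Omega-Q,R\rangle\big|=\lim_p\big|\mathbb E\langle\Omega^\pi-Q(\tilde S),R(\tilde S)\rangle\big|\le\delta\|R\|_2.$$
Hence $\|\bar\Omega-Q\|_2\le\delta$, and
$$\limsup_p\big(\mathbb E\|\Omega^\pi-A_\delta(\tilde S)\|_2^2\big)^{1/2}\le3\delta.$$
Equations (8) and (9) yield $J(\Omega^\pi)\to J^\star$, which proves the Bayes lower bound. Theorem 3 supplies the upper bound, since each fixed filter has bounded risk on $\mathcal B_\tau$.

For the last assertion, choose sets $\mathcal C_p$ with $\pi_p(\mathcal C_p)\to1$ such that every sequence drawn from them has profile $\mu$. Clipping a learner to $[-b,b]$ increases its risk by at most $\mathbb E[y_N^2\mathbf 1\{|y_N|>b\}]\le C/b^2$. The clipped learner has bounded risk outside $\mathcal C_p$. Therefore
$$\sup_{\mathcal C_p}L(f)\ge L^\star-C/b^2-o(1).$$
Letting $b\to\infty$ finishes the proof. $\blacksquare$

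For the remark after Theorem 6, note that the conditional risk of a filter is a constant plus a quadratic form in $\beta$. By Wick's formula, the matrix of this form is a polynomial in $\Sigma$ with convergent coefficients. So the limiting risk is the same for the deterministic vectors in the remark. Under (1), their defining conditions hold in probability, so they can be included in the definition of $\mathcal C_p$.

## Appendix D. Proof of Theorem 7

### D.1 A Cumulant Bound

Let $\kappa_r$ denote the free cumulants (Nica and Speicher, 2006).

**Lemma 11.** *Let $g,b_1,\dots,b_m$ be self-adjoint. Let $W_1,\dots,W_m$ be a standard free semicircular family that is free from them, and put $H_i=b_i+W_i$. Then*
$$\big\|E[g\mid H]\big\|_2^2\le\sum_{r\ge0}\ \sum_{i\in[m]^r}\big|\kappa_{r+1}(g,b_{i_1},\dots,b_{i_r})\big|^2.$$

*Proof.* Let $P$ be a word in $H$, and let $i\in[m]^r$. Each occurrence of $H_{i_1},\dots,H_{i_r}$ as a subsequence of $P$ leaves $r+1$ gaps, possibly empty. Let $c_i(P)$ be the sum, over occurrences, of the product of the traces of these gaps. Extend $c_i$ linearly.

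Group the moment-cumulant formula according to the block containing $g$. Since mixed cumulants of free elements vanish,
$$\varphi(gP)=\sum_{r,i}\kappa_{r+1}(g,b_{i_1},\dots,b_{i_r})\,c_i(P).$$

Let $U_i$ be the free Wick product of $W_{i_r},\dots,W_{i_1}$. These products are orthonormal. In the expansion of $\varphi(U_iP)$, each factor of $U_i$ must be paired with a letter of $P$. Noncrossing forces these letters to form an occurrence of $i$ and separates the gaps. Thus $\varphi(U_iP)=c_i(P)$.

Bessel's inequality gives $\sum_{r,i}|c_i(P)|^2\le\|P\|_2^2$. Apply Cauchy–Schwarz and take the supremum over polynomials with $\|P\|_2\le1$. $\blacksquare$

### D.2 The Construction

We choose large integers $k$, $T$ and $\rho$, in that order, with $\rho$ even. Constants $C_k$ depend only on $k$. Constants in $O(\cdot)$ may depend on $k$ and $T$, but not on $\rho$.

Let $F=(\mathbb Z/2)^k$, with generators $g_1,\dots,g_k$. Let
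$$\Gamma=F*\langle s_1\rangle*\langle s_2\rangle*\langle s_3\rangle,\qquad s_1^2=s_2^2=s_3^2=1.$$
For $1\le i\le T$, put $v_i=(s_1s_2)^is_3(s_1s_2)^{-i}$. Let $\mathcal W$ consist of all the involutions
$$g_l,\quad s_1,\ s_2,\ s_3,\quad v_i,\quad v_ig_lv_i.$$
It has $m=(k+1)T+k+3$ elements.

Conjugates of a free factor by distinct elements of the complementary factor are free. So the $v_i$ are free involutions, as are the $v_ig_lv_i$ for each fixed $l$. In the regular representation, a sum of $T$ free involutions has norm $2\sqrt{T-1}$ (Kesten, 1959). Hence
$$\Big\|\sum_{w\in\mathcal W}w\Big\|\le C_k\sqrt T.\tag{12}$$

Set
$$a=T^{-1/3},\qquad\theta=(4\rho m)^{-1/2},\qquad\epsilon=\frac{2\theta a}{2+\theta^2a^2}.$$
Let $p=mq$, where $q$ is a multiple of $2^k$. Take $n_1=n_2=\rho p$ and $\sigma^2=\rho$. Fix distinct numbers $c_w\in[1,2]$. For an orthogonal representation $B$ of $\Gamma$ on $\mathbb R^q$, define
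$$\Sigma_1(B)=\bigoplus_{w\in\mathcal W}c_w(I+\epsilon B_w),\qquad\Sigma_2(B)=I+m^{-1}\mathbf 1\mathbf 1^\top\otimes I_q.$$

Let $\mu$ be the profile obtained from the regular representation of $\Gamma$. By (F1), it is realized by independent Haar conjugates of multiples of the regular representations of the four finite factors.

For large $\rho$, the numbers $c_w(1\pm\epsilon)$ are distinct. The block projections $e_w$, and the matrices with $B_w$ in block $w$ and zero elsewhere, are then polynomials in $\Sigma_1$. The matrix units are $m\,e_v(\Sigma_2-I)e_w$. Therefore the projection
$$\Pi=I_m\otimes\prod_{l=1}^k\frac{I+B_{g_l}}2$$
equals $P(\Sigma)$ for a polynomial $P$ that does not depend on $B$. We define
$$\Omega_{11}=I,\qquad\Omega_{12}=\Omega_{21}=0,\qquad\Omega_{22}=2^kP(\Sigma)P(\Sigma)^\top.$$
In the limiting algebra, $\Omega_{22}=I_m\otimes\sum_{g\in F}g$.

### D.3 Lower Bound for Filters

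We simulate the covariates from additive observations. Use the random representation just described. Let $G_w$ be independent $q\times q$ matrices with independent $N(0,1/q)$ entries. Let $Z_w$ and $Z'_w$ be independent standard Gaussian matrices of size $n_1\times q$. Put
$$N_w=\big(I-\theta^2Z_wZ_w^\top/q\big)_+^{1/2}Z'_w,\qquad X_{1,w}=\sqrt{\frac{c_w}{2+\theta^2a^2}}\,\Big[Z_w\big(I+\theta(aB_w+G_w)\big)+N_w\Big].$$

Outside an event of exponentially small probability, $\theta^2\|Z_w\|^2/q\le1$. Given such a $Z_w$, the matrix $\theta Z_wG_w+N_w$ is standard Gaussian. Up to this negligible event, $X_{1,w}$ therefore has independent Gaussian rows with covariance
$$\frac{c_w\big[(I+\theta aB_w)^2+I\big]}{2+\theta^2a^2}=c_w(I+\epsilon B_w).$$
So these matrices form the column blocks of the source design.

Let $H_w=\sqrt2\,aB_w+(G_w+G_w^\top)/\sqrt2$. Each block of $S_1$ and $S_2$ is a polynomial in $H$ and in an auxiliary family independent of $(B,H)$. This family consists of the matrices $G_w-G_w^\top$, the blocks of $S_2$, and the normalized Gram products among the $Z_w$ and $N_w$. Its members are continuous functions of independent Gaussian matrices, so its mixed moments converge. By (F1), it is asymptotically free from $(B,H)$.

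Adjoining a free family does not change the conditional expectation of an element of the first family. It follows that
$$\|\bar\Omega_{22}-1\|_2\le\sum_{g\in F\setminus\{1\}}\|E[g\mid H]\|_2.$$

For group elements, Möbius inversion over noncrossing partitions gives $|\kappa_{r+1}(g,w_1,\dots,w_r)|\le16^{r+1}$. It also shows that the cumulant vanishes unless $gw_1\cdots w_r=1$. Indeed, a partition contributes only if each of its blocks multiplies to the identity, and one can remove its interval blocks successively.

By (12), at most $(C_k\sqrt T)^r$ sequences in $\mathcal W^r$ have a given product. For $g\ne1$, Lemma 11 therefore gives
$$\|E[g\mid H]\|_2^2\le\sum_{r\ge1}256^{r+1}\big(2a^2C_k\sqrt T\big)^r\le C_kT^{-1/6}$$
for large $T$, uniformly in $\rho$.

Since $\bar\Omega$ is block diagonal,
$$d=\varphi\Big(\frac A{1+A}\Big),\qquad A=\rho^{-1}S_2^{1/2}\bar\Omega_{22}S_2^{1/2}.$$
The spectrum of $S_2/\rho$ lies in $[(1-\rho^{-1/2})^2,8]$, and $\|A-S_2/\rho\|_2\le C_kT^{-1/12}$. For large $T$ and $\rho$, it follows that $L^\star\ge d\ge1/3$. Theorem 3 proves the first assertion.

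### D.4 A Learner with Small Risk

Consider any sequence in $\mathcal B_{1/5}$ with profile $\mu$. Norms and inner products of $q\times q$ blocks are now normalized by $q$.

*Step 0: Approximation by an exact representation.* Evaluate at $\Sigma$ the polynomials that give the matrix units and the group elements. Since the mixed moments converge, the resulting matrices satisfy the corresponding relations up to $o(1)$ in $\|\cdot\|_2$.

Approximate matrix units can be corrected to exact ones at cost $o(1)$. To do so, round the diagonal projections successively, adjust their ranks by $o(p)$, and take polar factors of the connecting maps. The same rounding of projections corrects the representations of $F$ and of each $\langle s_i\rangle$. The free product imposes no further relations. Hence there are an orthogonal matrix $O$ and a representation $B$ such that
$$\|\Sigma_j-O\Sigma_j(B)O^\top\|_2\to0.$$
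Since the operator norms are bounded, the same holds in $\|\cdot\|_4$.

*Step 1: Estimating the blocks.* Let $\hat\Sigma_j$ be the sample covariance of the first half of task $j$. With probability tending to one, $\|\hat\Sigma_j-\Sigma_j\|=O(\rho^{-1/2})$. Let $\Sigma_j^0$ denote $\Sigma_j(B)$ with $\epsilon=0$. The learner chooses an orthogonal matrix $\hat O$ minimizing
$$\sum_j\|\hat O^\top\hat\Sigma_j\hat O-\Sigma_j^0\|_4.$$

Then $Q=O^\top\hat O$ commutes with both $\Sigma_j^0$ up to $O(\rho^{-1/2})$ in $\|\cdot\|_4$. These two matrices generate $M_m(\mathbb R)\otimes I$. Average the conjugates of $Q$ by signed permutations of the blocks, and take a polar factor. This gives an orthogonal $Q_0$ with $\|Q-I\otimes Q_0\|_4=O(\rho^{-1/2})$. After absorbing $Q_0$ into $O$ and $B$, we may assume that
$$\|Q-I\|_4=O(\rho^{-1/2}).$$

Let $E_w$ be the embedding of block $w$, and write $QE_w=E_w+\Delta_w$. Since $(\Sigma_1(B)-c_wI)E_w=c_w\epsilon E_wB_w$,
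$$(QE_w)^\top\Sigma_1(B)\,QE_w=c_w(I+\epsilon B_w)+O\big(\epsilon\|\Delta_w\|_2+\|\Delta_w\|_4^2\big).\tag{13}$$
The error is $O(\rho^{-1})$ in $\|\cdot\|_2$.

*Step 2: Estimating the generators.* Let $\hat\Sigma'$ be the sample covariance of the second half of the source, expressed in the frame $\hat O$. Put
$$R_w=\epsilon^{-1}\big(\hat\Sigma'_{ww}/c_w-I\big).$$
By (13), its conditional mean given $\hat O$ is $B_w+O(\rho^{-1/2})$ in $\|\cdot\|_2$.

Take a $T^{-2}$-net $\mathcal N$ of the representations, with distance measured by $\|\cdot\|_2$ on the $k+3$ generators. A volume bound gives $\log|\mathcal N|\le C_kq^2\log T$. Words in $\mathcal W$ have length at most $11T$, so some element of $\mathcal N$ is within $11/T$ of $B$ on all of $\mathcal W$. The learner chooses $\hat B\in\mathcal N$ maximizing $m^{-1}\sum_w\langle\hat B_w,R_w\rangle$.

For $B'\in\mathcal N$, let $A'=\bigoplus_wB'_w/c_w$, so that $\|A'\|\le1$. Bernstein's inequality for Gaussian quadratic forms gives, conditionally on $\hat O$,
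$$\mathbb P\big(|\operatorname{tr}A'(\hat\Sigma'-\mathbb E\hat\Sigma')|>u\big)\le2\exp\big(-c\min(\rho u^2,\rho pu)\big),$$
where $c$ is an absolute constant. Take $u=C_kq\sqrt{\log T/\rho}$ and a union bound over $\mathcal N$. The fluctuation of the objective is then at most $u/(mq\epsilon)$ throughout the net. Since all $B'_w$ and $B_w$ are orthogonal, with probability tending to one,
$$\frac1m\sum_w\|\hat B_w-B_w\|_2^2\le\frac CT+C_k\sqrt{\frac{\log T}{ma^2}}+O(\rho^{-1/2}).\tag{14}$$
Because $ma^2\ge T^{1/3}$, this can be made arbitrarily small.

The identity $g_l=v_i(v_ig_lv_i)v_i$ holds in both representations. Hence
$$\|\hat B_{g_l}-B_{g_l}\|_2\le2\|\hat B_{v_i}-B_{v_i}\|_2+\|\hat B_{v_ig_lv_i}-B_{v_ig_lv_i}\|_2.$$
Average over $i$ and apply (14). For any prescribed $\eta>0$, we can choose $T$ and then $\rho$ so that the projection
$$\hat\Pi=\hat O\Big(I_m\otimes\prod_l\frac{I+\hat B_{g_l}}2\Big)\hat O^\top$$
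satisfies $\|\hat\Pi-2^{-k}\Omega_{22}\|_2\le\eta$ with probability tending to one. For $\eta=4^{-k}$, its rank is then at most $2^{1-k}p$. If the rank is larger, the learner predicts zero.

*Step 3: Regression.* Otherwise, the learner fits least squares within the range of $\hat\Pi$, using the second half of the target sample. The projection is independent of these samples and of $\beta_2$. On the event above, the approximation error, averaged over $\beta_2$, is at most
$$\frac5p\operatorname{tr}\big[(I-\hat\Pi)\Omega_{22}\big]=\frac5p\operatorname{tr}\big[(I-\hat\Pi)(\Omega_{22}-2^k\hat\Pi)\big]\le5\cdot2^k\eta.$$
On the complementary event it is bounded. Apply (F4) with $\sigma^2=\rho$, with $\rho p/2$ samples, and with at most $2^{1-k}p$ features. This gives
$$\limsup_pL\le C\,2^{-k}$$
for an absolute constant $C$. Choosing $k$ large proves the second assertion. $\blacksquare$
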